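# Looking Back in a Stream Buffer: Tight Competitive Ratios for a Freely Moving Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Persistence problem of Georgiou, Karakostas, Kranakis and Krizanc, items travel through a buffer, and at each step a processor collects the payoff of one location while seeing nothing of the others. They analyzed two locations, and left open larger buffers, location-dependent payoffs, upper bounds, and algorithms with no knowledge of the input. We treat buffers of any size $w$, for a randomized processor that may move to any location and that learns the payoffs of an item by processing it.

On arbitrary streams fixed in advance, with location-dependent payoffs, the optimal competitive ratio is $1/4+O(\log w/w)$. With the original location-independent payoffs and a known stream length $n$, we find an optimal algorithm and its exact ratio for every $n\le w$, and we show that the worst ratio over all $n$ is $\frac14+\frac{\pi^2}{4\ln^2w}+O(\ln^{-3}w)$. If the items are independent, but not necessarily identically distributed, the optimal ratio for location-dependent payoffs is exactly $1/2$ for every $w\ge2$. One sample per item and one random bit attain it. Finally, on long arbitrary streams with location-independent payoffs, a processor limited to moves of length one cannot beat $1/w$, while moves of length two give $1/12-O(1/w)$ with constant memory.

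## 1 Introduction

Picture a single inspection camera on a rail above a long conveyor belt. Every second spent on a part yields a benefit that depends on the part, and the camera discovers this benefit only by looking. It can watch the entrance and meet every new part. It can also travel down the belt to a rewarding part that it saw earlier, in which case new parts enter unseen. We ask how much of the benefit of an all-knowing camera can be guaranteed when the belt is long and little or nothing is known about the parts.

This is a data stream problem in which the scarce resource is attention. Georgiou, Karakostas, Kranakis and Krizanc [9] introduced it under the name Persistence, for a buffer with two locations. They showed that threshold algorithms have competitive ratio $1/2$ on arbitrary streams. On random permutations and uniform iid streams with a known median, they obtained at least $2/3$. They asked about larger buffers under various movement rules, about payoffs that depend on the location, about upper bounds, and about processors that know nothing of the values in advance.

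We study these questions for a buffer with $w$ locations. The offline optimum is then a sum of sliding-window maxima. The rule of [9] follows an item from the entrance if it looks good, and on arbitrary streams no rule of this kind beats $1/w$. A constant ratio requires the processor to leave an item, examine later ones, and then go back.

**Related Work:** Besides [9], the closest work concerns prophet inequalities. A gambler who selects one of several independent values can secure half of their expected maximum [10], even with only one sample of each [12]. The single-sample guarantee was recently extended to XOS auctions [15]. In those problems every arrival is seen at no cost.

Models in which an accepted item blocks later arrivals were studied by Faw et al. [5] and by Abels et al. [1]. Cristi and Oren [4] proved a tight ratio of $1/2$ for a graph model of this kind. In our terms, their theorem covers known independent distributions when both the online and the offline processor can only follow an item or return to the entrance. Our benchmark is larger and our processor is more mobile, so neither result contains the other.

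Exploration of expiring options also appears in mortal bandits [3] and sliding-window bandits [2]. The duration problem [7] is a secretary problem that rewards the time spent holding a best object, with observations that cost no time.

We borrow several tools. Our simplest algorithm is the familiar random directed cut. Exchanging a value with its sample is standard in single-sample analyses [12]. Our exactly optimal schedule is rounded by Madow's systematic sampling [11]. Our hard distribution combines the unknown-scale prior from the game of googol [13, 6, 8] with the unequal weights of Yang's record model [14].

### 1.1 Overview of the Results & Plan of the Paper

Section 2 defines the model and the algorithms. Section 2.3 shows that both randomness and the ability to go back are needed for a constant ratio. The main theorems, which concern a freely moving randomized processor, are stated in Section 2.4.

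Section 3 treats arbitrary streams. A fair coin that decides between a new item and the best known one gives ratio $1/4$. We prove that, as $w$ grows, no use of the observed values improves on this (Theorem 1). The proof constructs streams on which the values seen so far say almost nothing about whether the best item is among them. For location-independent payoffs and known $n\le w$, this reduces the problem to a finite game, which we solve exactly (Theorem 2).

Section 4 treats independent items. The algorithm replaces each missed item by a sample, and treats the sample as real when deciding what to do. A parity argument gives the ratio $1/2$ of the classical prophet inequality at every single step, although looking now costs time (Theorem 3).

One case is left with a gap. For location-independent payoffs, the limit $1/4$ is caused by the end of the stream. If end effects are ignored, we only place the ratio between $0.29$ and $0.42$ for large $w$.

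## 2 Preliminaries

### 2.1 Model & Definitions

The buffer has locations $L_0,\dots,L_{w-1}$, where $w\ge2$. Item $i\in[n]=\{1,\dots,n\}$ has a vector $V_i=(V_i(0),\dots,V_i(w-1))$ of nonnegative payoffs. At each step $t=1,\dots,n$ the following happens.

1. Every item $i$ with $0\le t-i<w$ occupies $L_{t-i}$.
2. Using only what it learned earlier, the processor chooses one of these items, $I_t$.
3. It receives $V_{I_t}(t-I_t)$ and learns $V_{I_t}$.

The total payoff is $ALG$. The *life* of item $i$ is the set of steps $i,\dots,\min\{i+w-1,n\}$.

A stream has *profile* $\gamma$ if $V_i(d)=v_i\gamma_d$ for known numbers $\gamma_d\in(0,1]$. It is *flat* if $V_i(d)=v_i$. In both cases, learning $V_i$ just means seeing the payoff received. Flat streams with $w=2$ are the model of [9].

An algorithm is *$c$-competitive* if $\mathbb E[ALG]\ge c\cdot OPT$ on every stream, where $OPT$ is the offline optimum. The stream is fixed before the algorithm tosses its coins. For random streams we use $\mathbb E[OPT]$, assumed finite. A weaker requirement is to be $c$-competitive *in the long run*: for fixed $w$, we have $\mathbb E[ALG]\ge c\cdot OPT-o(n)$ on all streams with payoffs in $[0,1]$.

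Our upper bounds allow unlimited memory and knowledge of $n$. Our main algorithms keep one record per location. Appendix B shows that on flat streams $O(1/\varepsilon)$ variables suffice for the ratios $(1-\varepsilon)/4$ and $(1-\varepsilon)/2$.

### 2.2 On Strategies for a Large Buffer

**Observation 1.** *At step $t$ the offline optimum receives $\max_iV_i(t-i)$, taken over the items in the buffer. On a flat stream, the optimum $OPT_k$ for a buffer of size $k\le w$ satisfies $OPT_k\ge\frac kw\,OPT$.*

*Proof.* The first claim is immediate. For the second, fix $z>0$ and call item $i$ heavy if $v_i\ge z$. Let $e_i$ be the distance from a heavy item $i$ to the next one, or to $n+1$ if there is none. A buffer of size $k$ contains a heavy item during $\sum_i\min\{k,e_i\}\ge\frac kw\sum_i\min\{w,e_i\}$ steps. Integrate over $z$. ∎

Call a stream *padded* if its last $w-1$ items have zero payoffs.

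**Observation 2.** *Consider a distribution on padded streams of fixed length, with bounded payoffs and $\mathbb E[OPT]>0$. If $\mathbb E[ALG]\le c\,\mathbb E[OPT]$ for all deterministic algorithms, then no randomized algorithm has a long-run ratio above $c$.*

*Proof.* Rescale the payoffs and concatenate independent copies. The optima add up. A step spent on an item of an earlier copy pays nothing, so it can be moved to the first item of the current copy. Given its coins and the past, the algorithm then acts on each copy as a deterministic algorithm. ∎

Our algorithms for arbitrary streams decide in advance when to look at the entrance.

> **Scheduled Algorithm($S$)**
>
> Draw a random set of steps $S$, independently of the stream. At step $t$:
> 1. **If** $t\in S$, process item $t$ and record it.
> 2. **If** $t\notin S$, process the recorded item in the buffer that currently pays most. If there is none, process item $t$ without recording it.

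The algorithm *Coin* puts each step in $S$ independently with probability $1/2$.

For independent items, the algorithm is also given a sample $V'_t$ at step $t$. The sample has the law of $V_t$ and is independent of everything else. The algorithm keeps a record $Z_t$ for every item, and a bit $b_t$ that says whether the record is real.

> **Stand-in Algorithm**
> 1. At step 1, toss a fair bit $b_1$ and process item 1.
> 2. At step $t\ge2$, let $j(t)$ be the item $i<t$ in the buffer that maximizes $Z_i(t-i)$, with ties going to the smallest index.
>    - **If** $b_{j(t)}=1$, process item $j(t)$ and set $b_t=0$.
>    - **If** $b_{j(t)}=0$, process item $t$ and set $b_t=1$.
> 3. After each step $t\ge1$, set $Z_t=V_t$ if $b_t=1$, and $Z_t=V'_t$ otherwise.

### 2.3 Restricted Processors

Two movement rules are proposed in [9]. A *single-jump* processor follows its current item or returns to $L_0$. A local processor makes short moves, and we call it *$s$-local* if it moves at most $s$ locations per step. Single-jump and 1-local processors are both *forward*, meaning that $I_t$ never decreases.

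**Proposition 1.** *Consider flat streams in the long run.*

*(a) The optimal ratio of deterministic algorithms is exactly $1/w$. The same holds for randomized forward algorithms.*

*(b) For $s\ge2$ and $w\ge4$, a randomized $s$-local processor with $O(1)$ variables achieves the ratio $\frac{s-1}{4(s+1)}-O(1/w)$.*

*Proof.* (a) Staying at $L_0$ earns $OPT_1\ge OPT/w$. There are two upper bounds to prove.

1. *Deterministic algorithms.* Let $w$ divide $n$. Give value $\delta^2$ to the items $1,w+1,2w+1,\dots$ and value $0$ to the rest, so that $OPT=\delta^2n$. If at least $\delta n$ items are never processed, raise their values to $1$. The run is unchanged, and the ratio becomes at most $\delta$. Otherwise, fewer than $\delta n$ steps revisit an item, and the ratio is at most $1/w+\delta$. In both cases $OPT\ge\delta^2n$, and $\delta>0$ is arbitrary.

2. *Forward algorithms.* Let $n=m+2w$. For $j\in[m]$, let stream $j$ have $v_i=K^i$ for $i\le j$ and zeros afterwards. Choose it with probability proportional to $K^{-j}$. A deterministic forward algorithm behaves identically on streams $j$ and $m$ until it passes item $j$, and it never returns. So it spends the same number $n_j$ of steps on item $j$ in both, and $\sum_jn_j\le n$. On stream $j$ we have $ALG\le K^j(n_j+n/K)$ and $OPT\ge wK^j$. The ratio of expectations is at most $(n+mn/K)/(mw)$. Let $K\to\infty$ and then $m\to\infty$, and apply Observation 2, whose proof preserves the forward property.

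(b) Put $a=\lfloor w(s-1)/(2s)\rfloor$ and $P=w+\lceil w/s\rceil$. Work in cycles of length $P$ with a uniformly random offset, and number the steps of a cycle from $0$.

During steps $0,\dots,a-1$, stay at $L_0$ and remember the best item. Then chase it. The processor gains up to $s-1$ locations on the item per step, so it catches up by step
$$a-1+\Big\lceil\frac{a-1}{s-1}\Big\rceil\le\frac{as}{s-1}\le\frac w2 .$$
Follow the item through step $w-1$, and then return to $L_0$.

A cycle starting at time $t$ earns at least $\frac w2\max\{v_t,\dots,v_{t+a-1}\}$. Averaging over the offset and using Observation 1,
$$\mathbb E[ALG]\ge\frac w{2P}OPT_a-O(w)\ge\frac a{2P}OPT-O(w).\qquad∎$$

### 2.4 Competitive Analysis for a Freely Moving Processor: The Main Results

From now on, movement is unrestricted and algorithms may be randomized.

**Theorem 1.** *Coin is $1/4$-competitive for every $w$ and arbitrary payoffs. No online algorithm has a ratio above*
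$$\frac{(1+\ln w/w)^2}{4(1-1/w)}=\frac14+O\Big(\frac{\log w}w\Big).$$
*The upper bound holds even in the long run, for the profile $\gamma_d=w^{-d/w}$, and when the values come from a known joint distribution.*

For flat streams we obtain finer results, in terms of the following numbers.

**Definition 1.** A number $c\in(0,1]$ is *$n$-feasible* if there are $0=X_0\le X_1\le\dots\le X_n$ such that
$$X_r-X_{r-1}\le1\quad\text{and}\quad\int_{X_{r-1}}^{X_r}(r-\lfloor u\rfloor)\,du=cr\qquad(r=1,\dots,n).\tag{1}$$
Let $\rho_n$ be the largest $n$-feasible number.

Given $c$, the equations determine the $X_r$ one after another. The first values of $\rho_n$ are $1,\ 2/3,\ 4/7,\ 10/19$.

**Theorem 2.** *Consider flat streams whose length $n$ is known.*

*(a) For $n\le w$, the optimal competitive ratio is exactly $\rho_n$, and a Scheduled algorithm attains it.*

*(b) Both $\rho_w$ and the infimum over all $n$ of the optimal ratio equal*
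$$\frac14+\frac{\pi^2}{4\ln^2w}+O\Big(\frac1{\ln^3w}\Big).$$

*(c) The optimal long-run ratio lies between $1-1/\sqrt2-O(1/w)$ and $0.416+O(1/w)$.*

Independence doubles the constant of Theorem 1.

**Theorem 3.** *If $V_1,\dots,V_n$ are independent, then Stand-in is $1/2$-competitive, using one sample per item and one random bit. For every $w\ge2$, no algorithm does better on all independent streams, even if it knows the distributions. On flat independent streams, no algorithm beats $w/(2w-1)$. Both upper bounds hold as $n\to\infty$.*

## 3 Arbitrary Input Streams

We first evaluate Scheduled algorithms, then bound all online algorithms, and finally compare the two.

### 3.1 Performance of Scheduled Algorithms

Put $p(i,i)=\mathbb P[i\in S]$, and $p(i,t)=\mathbb P[i\in S,\ t\notin S]$ for $t>i$. If item $i$ is in the buffer at step $t$, then with probability at least $p(i,t)$ the algorithm receives at least $V_i(t-i)$ at that step.

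**Lemma 1.** *Suppose that, for every item $i$, the average of $p(i,t)$ over each nonempty suffix of its life is at least $c$. Then the algorithm is $c$-competitive on flat streams. If $n\le w$, only whole lives need to be checked. For the long-run ratio, only items with a life of length $w$ need to be checked.*

*Proof.* Fix $z>0$ and call item $i$ heavy if $v_i\ge z$. Assign each step at which the buffer contains a heavy item to the oldest such item. The steps assigned to $i$ form a suffix of its life, and for $n\le w$ this suffix is whole or empty. At such a step $t$, the payoff is at least $z$ with probability at least $p(i,t)$. Sum over the steps and integrate over $z$. For the last claim, items with shorter lives are assigned fewer than $w$ steps in total. ∎

For $n\le w$ it is convenient to count backwards. Give step $t$ and item $t$ the *label* $r=n-t+1$, and view $S$ as a set of labels. Define
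$$N_r=|S\cap[r]|,\qquad g_r(S)=\mathbf 1[r\in S]\,(r-N_{r-1}).$$
The item with label $r$ has a life of length $r$, and the sum of $p$ over that life is $\mathbb E[g_r(S)]$.

**Lemma 2.** *A number $c\in(0,1]$ is $n$-feasible if and only if some random $S\subseteq[n]$ has $\mathbb E[g_r(S)]\ge cr$ for all $r\in[n]$.*

In particular, the largest $n$-feasible number exists by compactness, and every smaller positive number is $n$-feasible.

*Proof.* Suppose that (1) holds. Draw $U$ uniformly from $[0,1)$, and put $r$ in $S$ when $[X_{r-1},X_r)$ contains one of the points $U,U+1,U+2,\dots$. Each interval contains at most one point. If interval $r$ contains the point $u$, then $N_{r-1}=\lfloor u\rfloor$. Hence $\mathbb E[g_r]$ is the integral in (1).

For the converse, let $\varphi(x)=\int_0^x\lfloor u\rfloor\,du$. This function is convex and nondecreasing, and $\varphi(x+1)-\varphi(x)=x$. Therefore
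$$\frac{g_l}l=N_l-N_{l-1}-\frac{\varphi(N_l)-\varphi(N_{l-1})}l .$$
Sum over $l\le r$, take expectations, and apply Jensen's inequality. With $\nu_l=\mathbb E[N_l]$, this gives
$$\nu_r-\frac{\varphi(\nu_r)}r\ \ge\ cr+\sum_{l=1}^{r-1}\frac{\varphi(\nu_l)}{l(l+1)}.\tag{2}$$

We construct numbers $X_r\le\nu_r$ satisfying (1) by induction. Given $X_0,\dots,X_{r-1}$, we have
$$cr\le\mathbb E[g_r]\le r-\nu_{r-1}\le r-X_{r-1}=\int_{X_{r-1}}^{X_{r-1}+1}(r-\lfloor u\rfloor)\,du,$$
so some $X_r$ satisfies (1). The same summation shows that (2) holds with equality when $\nu$ is replaced by $X$. Since $X_l\le\nu_l$ for $l<r$, it follows that
$$X_r-\varphi(X_r)/r\le\nu_r-\varphi(\nu_r)/r.$$
The function $x-\varphi(x)/r$ is strictly increasing on $[0,r]$, so $X_r\le\nu_r$. ∎

Far from the end of a flat stream, a periodic schedule does better than Coin. Let $h=\lceil w/\sqrt2\rceil$. The schedule *Wave* alternates $h$ steps in $S$ with $h$ steps outside $S$, with a uniformly random offset. For $0\le d<w$, put
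$$\tau(d)=\mathbb P[i\in S,\ i+d\notin S]=\frac{\min\{d,\,2h-d\}}{2h}.$$

**Lemma 3.** *The average of $\tau$ over each nonempty suffix of $\{0,\dots,w-1\}$ is at least $1-1/\sqrt2-O(1/w)$.*

*Proof.* Up to $O(1/w)$, the last term is $1-\frac w{2h}$ and the overall average is $\frac{2h^2-(2h-w)^2}{4hw}$. Both equal $1-1/\sqrt2+O(1/w)$. Let $c$ be the smaller of the last term and the overall average.

By concavity, the terms that are at least $c$ form a suffix. A shorter suffix contains only such terms. A longer one is obtained from the whole sequence by deleting terms below $c$. In both cases the average is at least $c$. ∎

### 3.2 Performance of General Online Algorithms

Fix a profile $\gamma$, a number $m\le n$, and positive weights $\lambda_1,\dots,\lambda_m$ with sum $1$. Write $\lambda(A)=\sum_{i\in A}\lambda_i$. Let $D_i$ be exponential with rate $\lambda_i$, and let $\Theta$ be uniform on $[0,K]$, all independent. Define
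$$v_i=\exp\big(K(\Theta-D_i)\big)\quad(i\le m),\qquad v_i=0\quad(i>m).$$
The most valuable item $i^*$ is the one that minimizes $D_i$, so $\mathbb P[i^*=i]=\lambda_i$.

Fix a deterministic algorithm. Let $A_t$ be the set of items of $[m]$ processed before step $t$. Let $F$ be the set of steps at which an item of $[m]$ is processed for the first time, at any location. Below, $o(1)$ refers to $K\to\infty$ with everything else fixed, and is uniform over algorithms.

**Lemma 4.** *For every step $t$ and every $i\in[m]$,*
$$\mathbb P[t\in F,\ I_t=i=i^*]=\lambda_i\,\mathbb P[t\in F,\ I_t=i]+o(1),\tag{3}$$
$$\mathbb P[I_t=i^*]\le\mathbb E\big[\mathbf 1[t\in F]\,\lambda_{I_t}+\mathbf 1[t\notin F]\,\lambda(A_t)\big]+o(1).\tag{4}$$

*Proof.* Fix a nonempty $A\subseteq[m]$, and let $M=\min_{j\in A}D_j$. Let $Y=i^*$ if $i^*\notin A$, and $Y=0$ otherwise. Then $Y$ is determined by $M$ and $(D_j)_{j\notin A}$. By memorylessness, the vector $(D_j-M)_{j\in A}$ is independent of these variables.

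The values in $A$ are determined by this vector and by $\Theta-M$. Given all the $D_j$, the law of $\Theta-M$ is within total variation distance $M/K$ of the law of $\Theta$. So replacing $\Theta-M$ by $\Theta$ changes the joint law by at most $\mathbb E[M]/K=o(1)$. After the replacement, the values in $A$ are independent of $Y$. Hence
$$\mathbb P[E,\ Y=y]=\mathbb P[E]\,\mathbb P[Y=y]+o(1)\tag{5}$$
uniformly over events $E$ determined by the values in $A$. For $A=\emptyset$ this is trivial.

The event $E=\{A_t=A,\ I_t=i\}$ is determined by the values in $A$. Indeed, if it occurs on one stream, then the first $t$ choices are the same on every stream that agrees with it on $A$.

For $i\notin A$, apply (5) with $y=i$ and sum over $A$. This proves (3). For $i\in A$, the event $i=i^*$ implies $Y=0$, which has probability $\lambda(A)$. Summing both cases over $A$ and $i$ proves (4). ∎

The next lemma converts time spent on $i^*$ into a competitive ratio. Put
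$$H=\sum_{t:\,I_t=i^*}\gamma_{t-i^*},\qquad\Gamma_i=\sum_{t\text{ in the life of }i}\gamma_{t-i}.$$

**Lemma 5.** *Let $a_1,\dots,a_m>0$, and suppose that all deterministic algorithms satisfy*
$$\mathbb E[a_{i^*}H]\le c\sum_i\lambda_ia_i\Gamma_i+o(1).$$
*Then for every $\varepsilon>0$ there is a distribution with bounded values, all zero after item $m$, on which $\mathbb E[OPT]>0$ and every algorithm has $\mathbb E[ALG]\le(c+\varepsilon)\,\mathbb E[OPT]$.*

*Proof.* Let $G$ be the event that $v_{i^*}\ge1$ and $v_j\le v_{i^*}/K$ for all $j\ne i^*$. Equivalently, $\Theta\ge D_{i^*}$ and $D_j-D_{i^*}\ge(\ln K)/K$ for all $j\neq i^*$. Thus $\mathbb P[G]=1-o(1)$. On $G$,
$$ALG\le v_{i^*}(H+n/K),\qquad OPT\ge v_{i^*}\Gamma_{i^*}.$$
Reweight the distribution by a density proportional to the bounded function $\mathbf 1_G\,a_{i^*}/v_{i^*}$. All values are at most $e^{K^2}$. Under the new law, the ratio of the expected payoffs is at most
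$$\frac{\mathbb E[a_{i^*}H]+o(1)}{\sum_i\lambda_ia_i\Gamma_i-o(1)}\le c+o(1).$$
Averaging over coins extends the bound to randomized algorithms. ∎

We now choose the weights to grow geometrically. This gives a long-run bound for every profile.

**Lemma 6.** *Let $0<q<1$ and $\theta>0$, and put*
$$B=\frac\theta{1-q},\qquad\kappa=\sum_{d<w}(\gamma_d-\theta q^d)^+,\qquad\Gamma=\sum_{d<w}\gamma_d.$$
*On streams with profile $\gamma$, no algorithm has a long-run ratio above $\dfrac{(B+\theta+\kappa)^2}{4B\Gamma}$.*

*Proof.* Take $n=m+w-1$, so that the stream is padded and $\Gamma_i=\Gamma$ for $i\le m$. Let $\lambda_i=q^{-i}/\Lambda$, where $\Lambda$ is the normalizing constant, and let $a_i=1/\lambda_i$. Then $\sum_i\lambda_ia_i\Gamma_i=m\Gamma$.

Since $\gamma_d\le\theta q^d+(\gamma_d-\theta q^d)^+$,
$$a_{i^*}H\le\theta\Lambda\sum_tq^t\,\mathbf 1[I_t=i^*]+\kappa\,a_{i^*}\mathbf 1[i^*\text{ is ever processed}].$$
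By (3), the second term has expectation $\kappa\,\mathbb E|F|+o(1)$. For the first term we use (4). If item $j$ is first processed at step $s\le t$, then $j\le s$, and so $\Lambda q^t\lambda_j=q^{t-j}\le q^{t-s}$. Therefore
$$\mathbb E[a_{i^*}H]\le\mathbb E\Big[(\theta+\kappa)|F|+\theta\sum_{t\notin F}\ \sum_{s\in F,\,s<t}q^{t-s}\Big]+o(1).\tag{6}$$

We bound the bracket for every set $F$. Let $f_t=\mathbf 1[t\in F]$, $u_0=0$ and $u_t=qu_{t-1}+(1-q)f_t\in[0,1]$. The bracket equals $(\theta+\kappa)\sum f_t+B\sum(1-f_t)u_t$. The recurrence gives
$$\sum f_t=\sum u_t+\frac{qu_n}{1-q},\qquad\sum f_tu_t=\frac{\sum u_t^2-q\sum u_{t-1}u_t}{1-q}\ge\sum u_t^2,$$
where we used $2u_{t-1}u_t\le u_{t-1}^2+u_t^2$. So the bracket is at most
$$\sum_t\big((B+\theta+\kappa)u_t-Bu_t^2\big)+\frac{\theta+\kappa}{1-q}\ \le\ n\,\frac{(B+\theta+\kappa)^2}{4B}+\frac{\theta+\kappa}{1-q}.$$
Divide by $m\Gamma$, apply Lemma 5 and Observation 2, and let $m\to\infty$. ∎

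### 3.3 Competitive Analysis for Arbitrary Streams

*Proof of Theorem 1.* Coin has $p(i,t)\ge1/4$ for all $i\le t$. At each step, apply this to the item chosen by the offline optimum.

For the upper bound, use Lemma 6 with $q=w^{-1/w}$ and $\theta=1$. Then $\kappa=0$ and $\Gamma=(1-1/w)B$, so the bound is $\frac{(2-q)^2}{4(1-1/w)}$. Finally, $1-q\le(\ln w)/w$. The hard distribution does not depend on the algorithm, so it may be revealed in advance. ∎

*Proof of Theorem 2(a).* Lemmas 1 and 2 give a $\rho_n$-competitive Scheduled algorithm.

Conversely, suppose that some algorithm is $c$-competitive, with $c>0$. Use Section 3.2 with $m=n$, $a_i=1$ and arbitrary positive weights, and index the items by their labels. For any deterministic algorithm, let $S$ be the set of items that it ever processes.

Sum (4) over $t$. The weight $\lambda_r$ of an item $r\in S$ is counted at its first visit and at each later step outside $F$. These steps lie among the last $r$ steps. They exclude the first visits to the $N_{r-1}$ younger items of $S$, which also lie among the last $r$ steps. So $\lambda_r$ is counted at most $g_r(S)$ times, and
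$$\mathbb E[H]\le\max_{S\subseteq[n]}\sum_r\lambda_rg_r(S)+o(1).$$

Since $\Gamma_r=r$, Lemma 5 gives
$$\max_S\sum_r\lambda_r\big(g_r(S)-cr\big)\ge0.$$
By continuity, this holds for all probability vectors $\lambda$. The minimax theorem provides a random $S$ with $\mathbb E[g_r(S)]\ge cr$ for all $r$. Lemma 2 now gives $c\le\rho_n$. ∎

Both bounds in Theorem 2(b) come from one recurrence, which is analyzed in Appendix A.1.

**Lemma 7.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $c=\frac14+\varepsilon$, $y_1\in[0.7,2]$ and $\beta\in[0.25,0.497]$. Iterate*
$$y_{r+1}=\frac{ry_r+1-c/y_r}{r+1}\tag{7}$$
*until the first index $N$ with $y_N<\beta$. Then $\big|\ln N-\frac\pi{2\sqrt\varepsilon}\big|\le C$.*

*Proof of Theorem 2(b).* Suppose that $c=\frac14+\varepsilon$ is $w$-feasible, with $0<\varepsilon\le\varepsilon_0$. For $r\le w$, put $z_r=(r+1-X_{r-1})/r$. Then $z_1=2$. Also $z_r>1/4$, because (1) implies $cr\le r-X_{r-1}$.

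The integrand in (1) is at most $rz_r$, so $X_r-X_{r-1}\ge c/z_r$. This gives
$$z_{r+1}\le\frac{rz_r+1-c/z_r}{r+1}.$$
The right side is increasing in $z_r>0$. Hence the solution of (7) with $y_1=2$ satisfies $y_r\ge z_r>1/4$ for all $r\le w$.

Lemma 7 with $\beta=1/4$ gives $\ln w\le\frac\pi{2\sqrt\varepsilon}+C$. For large $w$ this excludes $\varepsilon=\varepsilon_0$, and hence all larger $\varepsilon$. We conclude that
$$\rho_w\le\frac14+\frac{\pi^2}{4(\ln w-C)^2}.$$
By part (a), the infimum over $n$ is at most $\rho_w$. For large $w$ and every $n$, Appendix A.2 gives a schedule with ratio $\frac14+\frac{\pi^2}{4(\ln w+C+1)^2}$. The two bounds differ by $O(\ln^{-3}w)$. ∎

*Proof of Theorem 2(c).* Wave attains the lower bound, by Lemmas 1 and 3. For the upper bound, use Lemma 6 with $\gamma_d=1$, $\theta=2$ and $q=e^{-2/w}$. Then $\Gamma=w$, $B=w+O(1)$, and
$$\kappa=w\int_{(\ln2)/2}^1(1-2e^{-2x})\,dx+O(1)=\Big(\frac{1-\ln2}2+e^{-2}\Big)w+O(1).$$
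The coefficient of $w$ is below $0.289$, and $1.289^2/4<0.416$. ∎

## 4 Independent Input Streams

In this section $V_1,\dots,V_n$ are independent. Their laws may differ, and the coordinates of a single vector may be correlated in any way.

### 4.1 Performance of the Stand-in Algorithm

The items that Stand-in misses depend on what it has seen. Even so, given all of its records, each record is real with probability exactly $1/2$.

**Lemma 8.** *The sequence $Z=(Z_1,\dots,Z_n)$ has the same law as $(V_1,\dots,V_n)$. Moreover, $\mathbb P[b_t=1\mid Z]=1/2$ for every $t$.*

*Proof.* The bit $b_t$ is determined by $b_1$ and $Z_1,\dots,Z_{t-1}$, and these are independent of $(V_t,V'_t)$. Conditionally on them, $Z_t$ has the law of $V_t$, whichever copy is selected. So for either value of $b_1$, the sequence $Z$ has the law of the stream. In particular, $Z$ is independent of $b_1$.

The edges $t\to j(t)$ form a tree rooted at $1$, and this tree is a function of $Z$ alone. Since $b_t=1-b_{j(t)}$, we have $b_t=b_1$ at even depth and $b_t=1-b_1$ at odd depth. Given $Z$, the depth of $t$ is fixed and $b_1$ is still a fair bit. ∎

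**Theorem 4.** *The expected payoff of Stand-in at a step $t\ge2$ is*
$$\frac12\,\mathbb E[V_t(0)]+\frac12\,\mathbb E\Big[\max_{i<t}V_i(t-i)\Big],$$
*where the maximum is over the items in the buffer.*

*Proof.* A record with bit $1$ is the true payoff vector. So the payoff at step $t$ equals
$$b_tZ_t(0)+(1-b_t)\max_{i<t}Z_i(t-i).$$
Condition on $Z$ and apply both parts of Lemma 8. ∎

### 4.2 Competitive Analysis for Independent Streams

*Proof of Theorem 3.* At step 1, Stand-in matches the offline optimum. At a later step, the optimum receives the larger of the two random quantities in Theorem 4, which is at most their sum. This proves the ratio $1/2$.

For the first upper bound, let every odd item pay $1$ at $L_1$ and nothing elsewhere. Let every even item pay $1/\delta$ at $L_0$ with probability $\delta$, and nothing otherwise or elsewhere. Odd steps pay nothing. At an even step, every online choice has expected payoff at most $1$, while the optimum expects $2-\delta$. Let $\delta\to0$. This is the classical prophet example, repeated along the stream.

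For flat streams, give value $1$ to the items $1,w+1,2w+1,\dots$. Every other item is *risky*: its value is $1/(\delta w)$ with probability $\delta$, and $0$ otherwise.

Charge all the payoff from a risky item to the step of its first visit. Its value is independent of the history at that step, so the expected charge is at most $w\cdot\frac1w=1$. A step on an item of value $1$ is charged $1$. Hence $\mathbb E[ALG]\le n$.

At every step $t\ge w$, the buffer holds one item of value $1$ and $w-1$ risky items. Their expected maximum tends to $1+\frac{w-1}w$ as $\delta\to0$. Letting $n\to\infty$ and then $\delta\to0$ gives the bound $w/(2w-1)$. ∎

## 5 Open Problems

The main remaining gap is the long-run ratio for flat streams in Theorem 2(c). Our proof that fixed schedules are optimal uses $n\le w$. Once items expire, the age of the best known item may be useful information, and we do not know whether an adaptive algorithm can beat Wave.

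The exact ratio of $s$-local processors for $s\ge2$ is also open. For flat independent streams, we do not know whether $w/(2w-1)$ is attainable for each finite $w$. Finally, with several processors the parity argument of Lemma 8 no longer applies directly, and the optimal ratios are unknown to us.

## References

1. A. Abels, E. Pitschmann, D. Schmand. Prophet inequalities over time. EC 2023. arXiv:2211.10471.
2. V. Braverman, C. Wang, L. Wang, S. Zhou. Online learning with recency: algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977, 2026.
3. D. Chakrabarti, R. Kumar, F. Radlinski, E. Upfal. Mortal multi-armed bandits. NIPS 2008.
4. A. Cristi, S. Oren. Planning against a prophet: a graph-theoretic framework for making sequential decisions. arXiv:2406.13911, 2024.
5. M. Faw, O. Papadigenopoulos, C. Caramanis, S. Shakkottai. Learning to maximize welfare with a reusable resource. *Proc. ACM Meas. Anal. Comput. Syst.* 6(2), 2022.
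6. T. S. Ferguson. Who solved the secretary problem? *Statistical Science* 4, 1989.
7. T. S. Ferguson, J. P. Hardwick, M. Tamaki. Maximizing the duration of owning a relatively best object. *Contemp. Math.* 125, 37–57, 1992.
8. A. V. Gnedin. A solution to the game of googol. *Ann. Probab.* 22, 1588–1595, 1994.
9. K. Georgiou, G. Karakostas, E. Kranakis, D. Krizanc. Know when to persist: deriving value from a stream buffer. AAIM 2016. arXiv:1604.03009.
10. U. Krengel, L. Sucheston. On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*, 1978.
11. W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 1949.
12. A. Rubinstein, J. Z. Wang, S. M. Weinberg. Optimal single-choice prophet inequalities from samples. ITCS 2020. arXiv:1911.07945.
13. S. M. Samuels. Minimax stopping rules when the underlying distribution is uniform. *J. Amer. Statist. Assoc.* 76, 1981.
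14. M. C. K. Yang. On the distribution of the inter-record times in an increasing population. *J. Appl. Probab.* 12, 1975.
15. An optimal single-sample prophet inequality for XOS valuations. arXiv:2612.38511, 2026.

## A Parts Omitted from Section 3.3

### A.1 Analysis of the Recurrence (Lemma 7)

Assume $\varepsilon_0\le0.01$, and write (7) as
$$y_{r+1}=y_r-\frac{f(y_r)}{r+1},\qquad f(y)=\frac{(y-\frac12)^2+\varepsilon}y .$$
The sequence decreases. Since $f\ge\varepsilon/2$ on $(0,2]$ and the harmonic series diverges, $N$ is finite. For $r<N$ we have $y_{r+1}\ge(r/4-4\varepsilon)/(r+1)\ge0.1$. So all terms lie in $[0.1,2]$, where $|f'|=|1-c/y^2|\le25$.

For $y\ge\frac12$ we have $f(y)\le y-\frac12+2\varepsilon$. As long as $y_r\ge\frac12$, this gives
$$y_{r+1}-\tfrac12\ge\tfrac12\big(y_r-\tfrac12\big)-\varepsilon.$$
For small enough $\varepsilon_0$, it follows that $y_{50}-\frac12$ exceeds a positive absolute constant. In particular $N>50$.

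For $50\le r<N$ and $\xi\in[y_{r+1},y_r]$, we have $|f(\xi)-f(y_r)|\le25f(y_r)/(r+1)$. Hence
$$\int_{y_{r+1}}^{y_r}\frac{d\xi}{f(\xi)}=\frac1{r+1}+O(r^{-2}),\qquad\text{and so}\qquad\int_{y_N}^{y_{50}}\frac{d\xi}{f(\xi)}=\ln N+O(1).$$

An antiderivative of $1/f$ is
$$\frac12\ln\Big(\big(\xi-\tfrac12\big)^2+\varepsilon\Big)+\frac1{2\sqrt\varepsilon}\arctan\frac{\xi-\frac12}{\sqrt\varepsilon}.$$
The two endpoints lie on opposite sides of $\frac12$ and are bounded away from it. So the same integral equals $\frac\pi{2\sqrt\varepsilon}+O(1)$. ∎

### A.2 A Schedule for Every Stream Length

Let $w$ be large. Define $\varepsilon$ by $\frac\pi{2\sqrt\varepsilon}=\ln w+C+1$, and put $c=\frac14+\varepsilon$ and $R=\lceil w/2\rceil$. Call a step or an item *late* if its label $r=n-t+1$ is at most $R$, and *early* otherwise.

Let $y_r$ solve (7) with $y_1=1-c$. By Lemma 7, $y_r\ge0.497$ for $r\le R$. Put $x_1=c$ and $x_{r+1}=c/y_r$. For $r\le R$, we then have
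$$c\le x_r\le0.505,\qquad y_r=\frac1r\sum_{l\le r}(1-x_l).$$

Draw a Wave schedule, and let $\sigma_t=1$ on its steps and $\sigma_t=-1$ elsewhere. Given $\sigma$, put the steps in $S$ independently. A late step with label $r$ is included with probability $x_r$. An early step $t$ is included with probability $0.51+0.04\sigma_t$. We check the condition of Lemma 1.

*Late items.* Let item $i$ have label $r\le R$. The average of $p(i,t)$ over a suffix of length $l<r$ is $x_ry_l\ge x_ry_{r-1}=c$. Also $p(i,i)=x_r\ge c$, which covers the whole life.

*Early items.* Put $\psi(d)=0.2483+0.0064\,\tau(d)$, which lies in $[0.2483,0.2515]$. We have $\mathbb E[\sigma_t]=0$ and $\mathbb E[\sigma_i\sigma_t]=1-4\tau(t-i)$. So for an early step $t>i$ in the life of $i$,
$$p(i,t)=\mathbb E\big[(0.51+0.04\sigma_i)(0.49-0.04\sigma_t)\big]=\psi(t-i).$$
For a late step $t$ we have $p(i,t)\ge0.51\cdot0.495=0.25245$. Also $p(i,i)=0.51$. Thus $p(i,t)\ge\psi(t-i)$ throughout the life of $i$. There are two cases.

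1. The life has length $w$. By Lemma 3, every suffix has average at least $0.2483+0.0064\cdot0.29>0.2501$.
2. The life is shorter. Then it ends at step $n$ and has fewer than $2R$ steps, so at least half of every suffix is late. The average is at least $(0.25245+0.2483)/2>0.2501$.

For large $w$ we have $c<0.2501$, so the schedule is $c$-competitive. ∎

## B Parts Omitted from Section 2.1

**Proposition 2.** *Let $0<\varepsilon\le1/2$. On flat streams, versions of Coin and Stand-in with $O(1/\varepsilon)$ variables achieve the ratios $(1-\varepsilon)/4$ and $(1-\varepsilon)/2$ respectively. The second guarantee is for independent items with one sample each.*

*Proof.* Split the stream into groups of $g=\lceil\varepsilon w\rceil\le w-1$ consecutive items. For each group that meets the buffer, keep only its best record so far, together with the age of that record and, for Stand-in, its bit. This takes $O(1/\varepsilon)$ variables. Both algorithms now choose among the kept items that are still in the buffer.

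Consider a recorded item of age between $1$ and $w-g$. The kept item of its group has a record at least as large. Its age is at most $w-1$, so it is in the buffer. In particular $j(t)$ is always defined, and it still depends on $Z$ alone. So Lemma 8 remains valid.

The proofs of Theorems 1 and 3 therefore give the ratios $1/4$ and $1/2$ against $OPT_{w-g+1}$. By Observation 1, this is at least $(1-\varepsilon)OPT$. ∎
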